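# A First-Order Proof of the Generator Identity for Linear-Projection Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tangent vector field on a Euclidean submanifold can be diffused by averaging its ambient coordinates, or by the linear-projection diffusion (LPD) operator, which keeps it tangent. The main theorem of Wolf and Averbuch states that the two operators have the same infinitesimal generator. We prove this theorem, with the kernel and the generator defined in their paper, from one matrix identity and one application of dominated convergence. The proof needs only one derivative, and uses neither compactness nor any asymptotic result on diffusion maps.

The proof also shows that both generators vanish under these definitions. If the kernel is instead scaled to produce the Laplace-Beltrami operator, as the Gaussian kernel is, the identity is false unless the manifold is locally affine. For that scaling we prove the correct identity, which contains an explicit normal term.

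*Keywords:* Diffusion maps, linear-projection diffusion, infinitesimal generator, vector fields

## 1. Introduction

High-dimensional data is often modeled by a low-dimensional submanifold of a Euclidean space. Diffusion maps [3] study this manifold through an operator that averages scalar functions over small neighborhoods. To average tangent vectors, one must also move them between tangent spaces. Vector diffusion maps [7] do this with approximate parallel transport, while the LPD construction [6] uses orthogonal projections.

Wolf and Averbuch [8] compared the LPD operator $G$ with the operator $\bar P$ that averages each ambient coordinate separately. Their main result [8, Theorem 4.2] is the identity

$$\mathcal L(\bar P)\bar\nu(x)=O_x\,\mathcal L(G)\nu(x), \tag{1.1}$$

where $\mathcal L$ is the infinitesimal generator, $\nu$ and $\bar\nu$ are the local and ambient coordinates of a tangent field, and $O_x$ converts the former to the latter. Their argument splits the field into tangential and normal parts, expands the normal part to second order in geodesic coordinates, and takes its localization and error estimates from [3]. We know of no other proof.

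The closest later work is by Almeida Gomez and Duque Franco [1]. On closed manifolds, they apply the second-order expansion of [3] to each ambient coordinate of a differential form and then project. In degree one their matrix is the LPD matrix, so the observation in Proposition 4.1 below is present in their work. It is also implicit in the last step of the proof in [8]. They note that the coordinatewise Laplacian generally has a normal component. Miura [5] records this for surfaces, and Chan and Czubak [2] give a related decomposition for hypersurfaces.

Our analytic tool is also standard. Rescaling a kernel integral and canceling its odd part is the basis of the expansions in [3, 4], and Zhou and Belkin [9] examine the first-order term at interior and boundary points.

In this paper, we show that this first-order term alone proves Eq. 1.1. The splitting of the field, the geodesic coordinates, the second derivatives and the imported error estimates can all be dropped.

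The definition of the kernel matters here. The kernel printed in [8] is $e^{-\|x-y\|/\varepsilon}$, and for it we prove the theorem in full. However, [8] also uses the relation $\mathcal L(P)=\Delta$ for the scalar diffusion operator $P$. This relation fails for the printed kernel and holds, up to a constant, for $e^{-\|x-y\|^2/\varepsilon}$, which may have been intended. Under that reading Eq. 1.1 is false in general, so we prove a corrected statement and determine on which manifolds the original one survives.

Sections 2 and 3 set up the manifold and the diffusion operators. Section 4 introduces the LPD operator, and Section 4.1 proves the theorem. Section 4.2, which that proof does not use, treats the Laplacian scaling. Section 4.3 gives examples.

## 2. Manifold representation

Let $\mathcal M\subseteq\mathbb R^m$ be a smooth embedded submanifold of dimension $d\ge1$, without boundary, and let $dy$ be its volume measure. It need not be compact or complete. For $x\in\mathcal M$, let $O_x$ be an $m\times d$ matrix whose columns are an orthonormal basis of $T_x(\mathcal M)$. The local and ambient coordinates of a tangent field are related by

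$$\bar\nu(x)=O_x\nu(x),\qquad \nu(x)=O_x^T\bar\nu(x). \tag{2.1}$$

Regularity of a field always refers to $\bar\nu$, so the bases need not vary continuously.

Fix $x\in\mathcal M$. By the inverse function theorem applied to $y\mapsto O_x^T(y-x)$, a neighborhood of $x$ in $\mathcal M$ is parametrized as a graph

$$\varphi(u)=x+O_xu+\psi(u),\qquad u\in B, \tag{2.2}$$

where $B\subset\mathbb R^d$ is a small closed ball centered at $0$, $\psi(u)\perp T_x(\mathcal M)$, $\psi(0)=0$ and $D\psi(0)=0$. In these coordinates,

$$\|\varphi(u)-x\|^2=\|u\|^2+\|\psi(u)\|^2,\qquad dy=J(u)\,du, \tag{2.3}$$

where $J=\sqrt{\det(I+D\psi^TD\psi)}$ is continuous and $J(0)=1$. Since $\mathcal M$ is embedded, there is $\delta>0$ such that $\|y-x\|\ge\delta$ for all $y\in\mathcal M\setminus\varphi(B)$.

## 3. Diffusion maps

The kernel of [8, Section 3] is

$$k_\varepsilon(x,y)=e^{-\|x-y\|/\varepsilon}. \tag{3.1}$$

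Its degree, transition density and diffusion operator are

$$q(x)=\int k_\varepsilon(x,y)\,dy,\qquad p(x,y)=\frac{k_\varepsilon(x,y)}{q(x)},\qquad Pf(x)=\int p(x,y)f(y)\,dy.$$

The degree is written as a sum in [8]. On a manifold it is the integral above, which makes $P$ stochastic.

Our only global assumption is that these expressions are defined: for the point $x$ and the function or field in question, the integrals converge absolutely for some $\varepsilon=\varepsilon_0$, and hence for all smaller $\varepsilon$. This is automatic for continuous fields on a compact manifold.

### 3.1. Extended diffusion operator

The extended operator applies $P$ to every ambient coordinate:

$$\bar P\bar\nu(x)=\int p(x,y)\bar\nu(y)\,dy.$$

For any of our operators $S$, the infinitesimal generator is the pointwise limit

$$\mathcal L(S)f(x)=\lim_{\varepsilon\to0}\frac{f(x)-Sf(x)}{\varepsilon}. \tag{3.2}$$

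## 4. Linear-projection diffusion

**Definition 4.1** (LPD operator [8])**.** For a tangent field $\nu$ in local coordinates,

$$G\nu(x)=\int p(x,y)\,O_x^TO_y\,\nu(y)\,dy.$$

The matrix $O_x^T$ does not depend on the integration variable. This gives an exact relation between $G$ and $\bar P$, whatever the kernel.

**Proposition 4.1.** *For every $\varepsilon$ for which the operators are defined,*

$$\nu(x)-G\nu(x)=O_x^T\big(\bar\nu(x)-\bar P\bar\nu(x)\big).$$

*Hence, if $\mathcal L(\bar P)\bar\nu(x)$ exists, then so does $\mathcal L(G)\nu(x)$, and*

$$\mathcal L(G)\nu(x)=O_x^T\mathcal L(\bar P)\bar\nu(x). \tag{4.1}$$

*Proof.* Take $O_x^T$ out of the integral and use Eq. 2.1. Then divide by $\varepsilon$ and pass to the limit. $\square$

### 4.1. Infinitesimal generator

We can now prove the main theorem of [8].

**Theorem 4.2.** *Let $\bar P$ and $G$ be defined by the kernel in Eq. 3.1, and let $\nu$ be a tangent field that is differentiable at $x\in\mathcal M$. Then both generators exist at $x$, and*

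$$\mathcal L(\bar P)\bar\nu(x)=O_x\,\mathcal L(G)\nu(x).$$

*Moreover, both sides are zero.*

*Proof.* By Proposition 4.1, it suffices to show that $\mathcal L(\bar P)\bar\nu(x)=0$. Put $F(u)=\bar\nu(\varphi(u))-\bar\nu(x)$, and take $B$ small enough that $\|F(u)\|\le C\|u\|$ on it.

Outside $\varphi(B)$ we have $k_\varepsilon\le e^{-\delta(1/\varepsilon-1/\varepsilon_0)}k_{\varepsilon_0}$ for $\varepsilon<\varepsilon_0$, so this region contributes exponentially little to the kernel integrals. Inside $\varphi(B)$, substitute $y=\varphi(\varepsilon w)$. Canceling $\varepsilon^d$ from the numerator and the denominator gives

$$\frac{\bar P\bar\nu(x)-\bar\nu(x)}{\varepsilon}
=\frac{\int_{B/\varepsilon}\varepsilon^{-1}F(\varepsilon w)\,\kappa_\varepsilon(w)\,dw+o(1)}{\int_{B/\varepsilon}\kappa_\varepsilon(w)\,dw+o(1)},
\qquad
\kappa_\varepsilon(w)=e^{-\|\varphi(\varepsilon w)-x\|/\varepsilon}J(\varepsilon w).$$

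By Eq. 2.3, $\kappa_\varepsilon(w)$ tends to $e^{-\|w\|}$ and is at most $(\max_BJ)\,e^{-\|w\|}$. Also, $\varepsilon^{-1}F(\varepsilon w)$ tends to $DF(0)w$ and has norm at most $C\|w\|$. By dominated convergence, the quotient tends to

$$\frac{\int_{\mathbb R^d}DF(0)w\;e^{-\|w\|}\,dw}{\int_{\mathbb R^d}e^{-\|w\|}\,dw},$$

which is zero because the upper integrand is odd. $\square$

The same proof applies when $\mathcal M$ is only $C^1$. It also allows a continuous positive sampling density, which is absorbed into $J$ and cancels in the limit.

Intuitively, one diffusion step has length of order $\varepsilon$. Dividing by $\varepsilon$ therefore detects only the linear part of the field, and a symmetric average removes that part.

### 4.2. Laplacian scaling

The proof above does not use tangency to show that $\mathcal L(\bar P)\bar\nu=0$. It therefore also gives $\mathcal L(P)f=0$ for differentiable scalar functions. To obtain a Laplacian, the steps must have length of order $\sqrt\varepsilon$, as they do for

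$$k_\varepsilon(x,y)=e^{-(\|x-y\|/\sqrt\varepsilon)^a},\qquad a\in\{1,2\}. \tag{4.2}$$

The case $a=2$ is the Gaussian kernel. The case $a=1$ amounts to keeping Eq. 3.1 and dividing by $\varepsilon^2$ in Eq. 3.2.

Write $\Delta=\operatorname{div}\operatorname{grad}$. The following expansion is classical (cf. [3, 4]), and we prove it for completeness.

**Lemma 4.3.** *For the kernels in Eq. 4.2 and smooth $f$, we have $\mathcal L(P)f=-c\,\Delta f$, where $c=(d+1)/2$ if $a=1$ and $c=1/4$ if $a=2$.*

*Proof.* Put $h=\sqrt\varepsilon$, $F=f\circ\varphi-f(x)$ and $K(w)=e^{-\|w\|^a}$. On $B$ we have $\|\psi(u)\|\le C\|u\|^2$ and $|J(u)-1|\le C\|u\|^2$. Here and below, $C$ denotes constants independent of $u$, $w$ and $h$. For $w\in B/h$, Eq. 2.3 gives

$$\|w\|^a\le\big(\|\varphi(hw)-x\|/h\big)^a\le\|w\|^a\big(1+Ch^2\|w\|^2\big).$$

Since $1-e^{-t}\le t$, it follows that

$$\big|k_\varepsilon(x,\varphi(hw))J(hw)-K(w)\big|\le Ch^2\big(\|w\|^2+\|w\|^{a+2}\big)K(w).$$

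As before, the region outside $\varphi(B)$ contributes exponentially little. Thus $h^{-d}q(x)\to\int K$. Using $|F(hw)|\le Ch\|w\|$, we also get

$$\begin{aligned}
h^{-d}\int k_\varepsilon(x,y)\big(f(y)-f(x)\big)\,dy
&=\int_{B/h}F(hw)K(w)\,dw+O(h^3)\\
&=\frac{h^2}{2d}\sum_i\partial_i^2F(0)\int_{\mathbb R^d}\|w\|^2K(w)\,dw+O(h^3).
\end{aligned}$$

The second line is Taylor's formula, whose linear and mixed quadratic terms integrate to zero over the ball.

The metric in these coordinates is $I+D\psi^TD\psi=I+O(\|u\|^2)$, so

$$\Delta f(x)=\sum_i\partial_i^2(f\circ\varphi)(0). \tag{4.3}$$

The claim follows with

$$c=\frac{\int\|w\|^2K}{2d\int K}=\frac{\Gamma((d+2)/a)}{2d\,\Gamma(d/a)}.\qquad\square$$

The next theorem covers both kernels in Eq. 4.2, and any other kernel whose generator is a nonzero multiple of the Laplacian.

**Theorem 4.4.** *Suppose that $\mathcal L(P)=-c\,\Delta$ for a constant $c\neq0$. Let $\nu$ be a smooth tangent field, and let $v(u)=O_x^T\bar\nu(\varphi(u))$ be its projection on $T_x(\mathcal M)$. Then*

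$$\mathcal L(G)\nu(x)=-c\sum_i\partial_i^2v(0) \tag{4.4}$$

*and*

$$\mathcal L(\bar P)\bar\nu(x)=O_x\,\mathcal L(G)\nu(x)-c\,N_x\nu, \tag{4.5}$$

*where $N_x\nu$ is the normal vector*

$$N_x\nu=\sum_{i,j}\Big(2\,\partial_iv_j(0)\,\partial_i\partial_j\psi(0)+v_j(0)\,\partial_i^2\partial_j\psi(0)\Big).$$

*Proof.* Tangency means that $\bar\nu(\varphi(u))=D\varphi(u)\xi$ for some $\xi\in\mathbb R^d$. Multiplying by $O_x^T$ shows that $\xi=v(u)$. Hence

$$\bar\nu\circ\varphi=O_xv+\sum_jv_j\,\partial_j\psi .$$

Apply Eq. 4.3 to each coordinate. The product rule and $D\psi(0)=0$ give

$$\mathcal L(\bar P)\bar\nu(x)=-c\Big(O_x\sum_i\partial_i^2v(0)+N_x\nu\Big).$$

All derivatives of $\psi$ are orthogonal to $T_x(\mathcal M)$. Therefore Eq. 4.1 yields Eq. 4.4, and Eq. 4.5 follows. $\square$

Up to the normalizing factor $-c$, Eq. 4.4 is the vector-Laplacian formula of [8, Corollary 4.3]. That formula is thus valid in this scaling, and it does not require Eq. 1.1. The identity itself is much more restrictive.

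**Corollary 4.5.** *Under the hypothesis on $P$ in Theorem 4.4, Eq. 1.1 holds at every point for every smooth compactly supported tangent field if and only if each connected component of $\mathcal M$ is an open subset of an affine $d$-plane.*

*Proof.* On such a manifold $\psi=0$, so $N_x\nu=0$.

Conversely, fix $x$ and indices $i,j$. Let $v$ be smooth, supported in the interior of $B$, and equal to $u_ie_j$ near $0$. Define $\bar\nu\circ\varphi=D\varphi\,v$ and extend it by zero. Then $N_x\nu=2\,\partial_i\partial_j\psi(0)$, so Eq. 1.1 forces $D^2\psi(0)=0$.

The tangent projector $\Pi=D\varphi(D\varphi^TD\varphi)^{-1}D\varphi^T$ therefore has zero derivative at $x$. Since $x$ is arbitrary, $\Pi$ is constant on each component. There the map $y\mapsto(I-\Pi)y$ also has zero derivative, so it is constant. The component thus lies in an affine $d$-plane, and it is open in that plane because their dimensions agree. $\square$

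The step of [8] that does not carry over to this scaling is the $O(\varepsilon^2)$ bound on the second moments of $p(x,\cdot)$, which leads to Eq. 4.7 there. When $\mathcal L(P)=-c\,\Delta$, the second moment in each tangent direction is asymptotic to $2c\,\varepsilon$, and it survives division by $\varepsilon$.

### 4.3. Demonstration on synthetic manifolds

**The circle.** Take $y=(\cos\theta,\sin\theta)^T$, $O_y=(-\sin\theta,\cos\theta)^T$, $\nu(y)=\sin\theta$ and $x=(1,0)^T$. For each kernel above, $p(x,y)$ is even in $\theta\in[-\pi,\pi]$. Hence

$$G\nu(x)=\int p(x,y)\cos\theta\sin\theta\,d\theta=0=\nu(x),$$

and $\mathcal L(G)\nu(x)=0$. On the other hand,

$$\bar\nu(x)-\bar P\bar\nu(x)=\Big(\int p(x,y)\sin^2\theta\,d\theta,\ 0\Big)^T.$$

By Lemma 4.3, this integral is asymptotic to $2\varepsilon^2$ for the kernel in Eq. 3.1, in agreement with Theorem 4.2. For the Gaussian kernel it is asymptotic to $\varepsilon/2$. In that case $\mathcal L(\bar P)\bar\nu(x)=(1/2,0)^T$, and Eq. 1.1 fails.

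**The paraboloid.** For the surface $z_3=(z_1^2+z_2^2)/16$ used in [8], the normal term at the origin is $N_0\nu=\frac14\operatorname{div}v(0)\,e_3$. With the Gaussian kernel, Eq. 1.1 holds there exactly when $\operatorname{div}v(0)=0$.

**A boundary point.** Both our proof and the cancellation of odd terms in [8] require a full neighborhood of $x$. This cannot be avoided. On the arc $0\le\theta\le1$ of the circle, take $\nu=1$, $x=(1,0)^T$ and the kernel in Eq. 3.1. The limiting integrals in the proof of Theorem 4.2 now run over $w\ge0$. They give $\mathcal L(\bar P)\bar\nu(x)=(1,0)^T$, a nonzero normal vector, so Eq. 1.1 fails at the endpoint.

## 5. Conclusion

The LPD operator is the tangential projection of the extended diffusion operator, before any limit is taken. This settles the comparison of their generators in both scalings:

1. With the definitions printed in [8], the generator identity follows from a first-order symmetry argument, and both generators vanish.
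2. With a kernel that generates the Laplacian, the tangential parts still agree and the vector-Laplacian formula holds. The full generators differ by the normal term in Eq. 4.5, which vanishes for all fields only on locally affine manifolds.
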